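\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\ep}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Rapid evaluation of holomorphic fixed points, \\ and of the detection threshold for general noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting spectrum of a large noise matrix is usually known only through master equations, which express its Stieltjes transform in terms of the fixed point of a holomorphic map. Iterating this map becomes arbitrarily slow near the spectrum. Faster methods with guarantees, such as Leeb's algorithms for separable noise, exploit convexity properties of a particular model.

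We show that holomorphy alone suffices. Given black-box access to any holomorphic self-map of the unit ball of a norm on $\C^d$, a point moved by at most $\ep$ can be found in time polynomial in $d$, $\log(1/\ep)$, and the logarithm of the ball's eccentricity. The algorithm is optimal: on the Euclidean ball, the deterministic query complexity is $\Theta(d\log(1/\ep)/\log d)$ for $\exp(-d^{1/4})\le\ep\le d^{-C}$. It follows that for every self-adjoint polynomial in free variables with arbitrary compactly supported laws, the Stieltjes transform and the distribution function can be computed from the Stieltjes transforms of the inputs, in time polynomial in the number of digits requested. Under a mild lower bound on the local mass of the input laws, so can the spectral signal detection threshold and the endpoints of any spectral gap.
\end{abstract}

\section{Introduction}

Spectral methods for detecting and denoising low-rank signals require two quantities attached to the noise. One is the right endpoint $\lambda^*$ of its limiting spectral distribution (LSD), which Leeb \cite{leeb} calls the \emph{spectral signal detection threshold} (SSDT). The other is the Stieltjes transform $s(\lambda)$ of that distribution. Both are typically defined only implicitly.

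As an illustration, take separable noise $\mathbf{N}=\mathbf{A}^{1/2}\mathbf{G}\mathbf{B}^{1/2}$ with aspect ratio $\gamma$, where $\mathbf{A}$ and $\mathbf{B}$ have spectral distributions $\nu$ and $\underline{\nu}$. After a change of variables, the master equations for $\mathbf{N}\mathbf{N}^T$ read
\begin{align}
\label{eq-separable}
u=-\gamma\int\frac{a\,d\nu(a)}{z+av},\qquad
v=-\int\frac{b\,d\underline{\nu}(b)}{z+bu},\qquad
s(z^2)=-\frac1z\int\frac{d\nu(a)}{z+av}.
\end{align}
For discrete $\nu$ and $\underline\nu$, Leeb proved that Newton's method computes $\lambda^*$, and $s(\lambda)$ for real $\lambda>\lambda^*$, at a cost linear in the number of atoms. His proof rests on the convexity of several functions of one real variable.

That structure is special to the model and to the real axis. A different feature of \eqref{eq-separable} is shared by a great many models: when $\Im z>0$, the right sides of the first two equations define a holomorphic self-map of a product of upper half-planes. This is the usual route to existence and uniqueness of the solution, and to convergence of fixed-point iteration \cite{hrs,bms}. The iteration can be very slow, however. Already for the semicircle law, it takes on the order of $1/\eta$ steps per digit at distance $\eta$ from the bulk of the spectrum. Resolving the spectrum to $n$ digits in this way takes time exponential in $n$. We show that the same hypothesis gives a polynomial-time algorithm.

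\subsection{This paper's contributions}

Our first result (Theorem \ref{thm-upper}) is that Brouwer's fixed point problem is solvable in polynomial time for holomorphic maps. The domain may be the unit ball of any complex norm, the map is accessed only through approximate evaluations, and nothing is assumed about its derivative or about the location of a fixed point.

The reason is as follows. The fixed point of $x\mapsto zf(x)$ is a bounded holomorphic function of $z$ in the whole unit disc. Its radius of convergence at a given $z$ therefore does not shrink when the equation becomes ill-conditioned. Poor conditioning shrinks only the basin of Newton's method, and one can land in that basin from far away by extrapolating to an order logarithmic in the condition number.

Our second result (Theorem \ref{thm-lower}) is a matching lower bound. In dimension $d$, our algorithm spends $O(d)$ evaluations to gain $\log d$ digits over a wide range of accuracies, and no deterministic algorithm does better.

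Our third result (Theorem \ref{thm-spectral}) solves both problems of \cite{leeb} for noise built by sums, products and inverses from independent rotationally invariant matrices. The spectral parameter may be complex, and interior edges are found as well as $\lambda^*$. The input spectra need not be discrete, an extension suggested in \cite[Remark 2]{leeb}. When they are discrete, the cost remains linear in the number of atoms, up to logarithmic factors.

\subsection{Relation to prior work}

Fixed-point iteration for matrix-valued master equations was established by Helton, Rashidi Far and Speicher \cite{hrs} for semicircular variables, and by Belinschi, Mai and Speicher \cite{bms} for general free variables. The quantitative bounds of Hoffmann, Mai and Speicher \cite{hms} are polynomial in $1/\eta$, not in $\log(1/\eta)$. Local quadratic convergence of Newton's method for the Dyson equation is shown in \cite{ckmyz}. Scalar equations have been treated by elimination \cite{rao}, by differential equations \cite{dobriban}, and by chaining Newton basins \cite{cdk}. Lehner \cite{lehner} gave variational formulas for outer edges, which were developed further in \cite{pvh} and written as semidefinite programs in \cite{kunisky}. We know of no earlier method with the guarantees of Theorem \ref{thm-spectral} for arbitrary input laws.

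For Lipschitz maps, finding an approximate fixed point takes exponentially many evaluations \cite{hpv}. Polynomial-time algorithms are known for contractions of $\ell_2$ \cite{hks} and of $\ell_p$ with $p$ even \cite{dfz}. For $\ell_\infty$, Chen, Li and Yannakakis \cite{cly} obtain a polynomial number of evaluations, without a polynomial bound on time. We have not found the holomorphic case in this literature.

Most ingredients of our upper bound are classical. The curve $x=zf(x)$ is a standard tool in holomorphic fixed point theory \cite{goebel}. Power series predictors are familiar in numerical continuation \cite{trias,telen}, while step counts of the Shub--Smale type \cite{shub} are polynomial in the condition number. What we add is a global bound with logarithmic dependence on that number. Each round of our lower bound uses a resisting oracle for linear equations in the manner of Nemirovsky \cite{nemirovsky}. A related adversary for smooth optimization in hyperbolic space appears in \cite{cb}; it uses compactly supported perturbations, which holomorphic maps do not admit.

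\subsection{Outline}

Section \ref{sec-prelim} states the problems and theorems and recalls the master equations. Section \ref{sec-math} proves the estimates behind the algorithms, which are described in Section \ref{sec-algorithms}. Section \ref{sec-lower} proves the lower bound.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Setting and problem formulation}

We write $|x|$ for the Euclidean norm, $B(x,r)$ for an open Euclidean ball, and $\Disc$ for the unit disc. Inner products are linear in the first argument. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

An \emph{evaluation} of a function takes a point with coordinates in $\Q[i]$ and returns the value there to a requested number of digits. Running time counts bit operations outside the evaluations, including those needed to write the point and read the answer.

Let $\|\cdot\|$ be a norm on the complex vector space $\C^d$, with open unit ball $\Ball$, and suppose $R_0^{-1}|x|\le\|x\|\le R_0|x|$. Throughout, $0<\ep\le1/2$.

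\medskip
\noindent\textbf{Problem 1.} Given $d$, $R_0$, $\ep$, and evaluations of a holomorphic map $f:\Ball\to\Ball$, find $x\in\Ball$ with $\|f(x)-x\|\le\ep$.

\begin{thm}
\label{thm-upper}
Let $L=\log(dR_0/\ep)$. A deterministic algorithm solves Problem 1 in time polynomial in $d$ and $L$, using
\begin{align}
\label{eq-count}
O\left(\frac{dL}{\log(2d)}+L^4\right)
\end{align}
evaluations. If $\|f\|\le1-\ep$ on $\Ball$, then at the same cost one can find a point within distance $\ep$ of the unique fixed point.
\end{thm}

\begin{thm}
\label{thm-lower}
Let $d\ge5$ and $\ep\le d^{-C}$. Every deterministic algorithm for Problem 1 on the Euclidean ball makes at least $c\,d\log(1/\ep)/\log d$ evaluations for some $f$, even if the evaluations are exact.
\end{thm}

The two bounds agree up to a constant factor when $\exp(-d^{1/4})\le\ep\le d^{-C}$.

We turn to noise models. Let $x_1,\dots,x_m$ be freely independent self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\varphi$. After rescaling, their laws $\nu_1,\dots,\nu_m$ are supported in $[-1,1]$. Let $a_0,\dots,a_m$ be Hermitian $D$-by-$D$ matrices over $\Q[i]$, and put
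\begin{align}
\label{eq-model}
H=a_0\otimes1+\sum_{j=1}^m a_j\otimes x_j
=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},
\qquad h=H_{11}-H_{12}H_{22}^{-1}H_{21}.
\end{align}
Here $H_{11}$ is $r$-by-$r$, and $H_{22}$ is invertible (or absent, if $r=D$). We are given an integer $R\ge2$ bounding $\sum_{j=0}^m\|a_j\|$, $\|H_{22}^{-1}\|$ and $\|h\|$. Let $\mu$ be the law of $h$ under the normalized trace $\tr\otimes\varphi$. Its support is the spectrum of $h$. Define
\begin{align}
s(\lambda)=\int\frac{d\mu(t)}{t-\lambda},\qquad
T(E)=\mu((E,\infty)),\qquad
\lambda^*=\max\supp\mu.
\end{align}

\begin{rmk}
Every self-adjoint polynomial in $x_1,\dots,x_m$ has the form \eqref{eq-model}, with $D$ and $\log R$ polynomial in its length as a sum of monomials; this is Anderson's linearization \cite{anderson}, \cite[Section 3]{bms}. Then $\mu$ is the LSD of that polynomial in independent, uniformly rotated matrices with limiting spectra $\nu_j$. If these matrices have no outlying eigenvalues, $\lambda^*$ is the limit of the largest eigenvalue \cite{cm}. Up to scaling and an atom at zero, separable noise is the case $h=x_1x_3x_2x_3x_1$ with $x_3$ semicircular.
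\end{rmk}

\noindent\textbf{Problem 2.} Given $a_0,\dots,a_m$, $r$, $R$, $\ep$, and evaluations of the Stieltjes transforms of $\nu_1,\dots,\nu_m$ at non-real points, evaluate $s(\lambda)$, $s'(\lambda)$, $T(E)$ and $\lambda^*$.

\medskip
An atom of very small weight in $\nu_j$ can move $\lambda^*$ without visibly changing any evaluation, so the last task needs a hypothesis. For an integer $\alpha\ge1$, we call $\nu_j$ \emph{$\alpha$-thick} if
\begin{align}
\nu_j([t-u,t+u])\ge(u/R)^{\alpha}\qquad\text{for all }t\in\supp\nu_j,\ 0<u\le1.
\end{align}
A discrete law with weights at least $1/R$ is $1$-thick. Laws with power-law behavior at their edges, such as the semicircle and Marchenko--Pastur laws, are also thick for suitable $\alpha$ and $R$.

\begin{thm}
\label{thm-spectral}
From the data of Problem 2, a deterministic algorithm computes the following.
\begin{enumerate}
\item[(a)] The values $s(\lambda)$ and $s'(\lambda)$ to within $\ep$, for any given $\lambda\in\Q[i]$ at distance at least $\ep$ from $\supp\mu$.
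\item[(b)] For any given $E\in\Q$, a number $Q_\ep(E)$ with $T(E+\ep)-\ep\le Q_\ep(E)\le T(E-\ep)+\ep$.
\item[(c)] If the $\nu_j$ are $\alpha$-thick for a given $\alpha$: the SSDT $\lambda^*$ to within $\ep$, and likewise the endpoints of the gap containing any given real point at distance at least $\ep$ from $\supp\mu$.
\item[(d)] If the $\nu_j$ are discrete, with all weights multiples of a given $1/k$: the whole set $\supp\mu$, to within $\ep$ in Hausdorff distance.
\end{enumerate}
The running time is polynomial in the length of the input and $\log(1/\ep)$, and in $\alpha$ for (c) and $k$ for (d).
\end{thm}

\begin{rmk}
If the $\nu_j$ have $p$ atoms in all, each evaluation is a sum of at most $p$ terms. The total cost of (a)--(c) is then $p$ times a polynomial in the other parameters, as in \cite{leeb}. Part (d) with $k=2$ gives the spectrum of any self-adjoint matrix over the rational group algebra of a free group, since free groups embed in free products of copies of $\Z/2$.
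\end{rmk}

\subsection{Holomorphic self-maps and the master equations}

We use the following two known theorems.

\begin{thm}[Earle--Hamilton \cite{eh}]
\label{thm-eh}
Let $\Omega\subset\C^d$ be a bounded domain. A holomorphic map $\Omega\to\Omega$ whose image is at positive distance from the complement of $\Omega$ has exactly one fixed point.
\end{thm}

For a $D$-by-$D$ matrix $b$ with $\Im b=(b-b^*)/2i\succ0$, define
\begin{align}
G(b)=(\mathrm{id}\otimes\varphi)\Big[\Big(b-\sum_{j=1}^m a_j\otimes x_j\Big)^{-1}\Big],\quad
G_j(b)=\int(b-ta_j)^{-1}d\nu_j(t),\quad
\Sigma_j(b)=G_j(b)^{-1}-b.
\end{align}

\begin{thm}[Belinschi--Mai--Speicher \cite{bms}]
\label{thm-master}
There are matrices $\omega_1,\dots,\omega_m$ with $\Im\omega_j\succeq\Im b$ that satisfy the master equations
\begin{align}
\label{eq-master}
G(b)=G_j(\omega_j),\qquad \omega_j=b+\sum_{l\ne j}\Sigma_l(\omega_l),\qquad 1\le j\le m.
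\end{align}
\end{thm}

Theorem 2.2 of \cite{bms} treats two summands, in the form $G(b)=G_j(\omega_j)$ and $\omega_1+\omega_2=b+G(b)^{-1}$. Splitting off one summand at a time gives $\sum_j\omega_j=b+(m-1)G(b)^{-1}$, which is \eqref{eq-master}.

We also recall the standard bounds
\begin{align}
\label{eq-sigma}
\Im\Sigma_j(\omega)\succeq0,\qquad\|\Sigma_j(\omega)\|\le R+R^2/\eta\qquad\text{when }\Im\omega\succeq\eta>0.
\end{align}
To see them, let $Y=a_j\otimes x_j$ act on $\C^D\otimes L^2(\nu_j)$, and split $L^2(\nu_j)$ into the constants and their orthogonal complement. The Schur complement formula gives $\Sigma_j(\omega)=-Y_{11}-Y_{12}(\omega-Y_{22})^{-1}Y_{21}$, from which both bounds are immediate.

\section{Mathematical apparatus}
\label{sec-math}

Let $M\ge\max(256,d)$ be a power of two, and put $\sigma=M^{-12}$. Let $\Omega\subset\C^d$ be a domain. We call a holomorphic map $F:\Disc\times\Omega\to\Omega$ \emph{$M$-strict} if
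\begin{align}
\Omega\subset B(0,M)\qquad\text{and}\qquad B(F(z,x),1/M)\subset\Omega\quad\text{for all }z,x.
\end{align}
In Sections \ref{sec-cond} and \ref{sec-extrap}, $F$ is $M$-strict, and $e(z)$ is the fixed point of $F(z,\cdot)$ given by Theorem \ref{thm-eh}. We show how to pass from an approximation of $e(0)$ to an equally good approximation of $e(z)$ at a distant $z$.

\subsection{Conditioning of the fixed point}
\label{sec-cond}

\begin{lem}
\label{lem-cond}
The matrix $J=(\partial_xF)(z,e(z))$ satisfies $\|(I-J)^{-1}\|\le3M^4$, and $e$ is holomorphic on $\Disc$.
\end{lem}

\begin{proof}
We combine the dilation of Earle and Hamilton with Cartan's iteration argument. Fix $z$, write $e=e(z)$, and set $\beta=1+1/(2M^2)$. The map $g(x)=e+\beta(F(z,x)-e)$ differs from $F(z,x)$ by less than $1/M$, so it sends $\Omega$ to itself. It fixes $e$, and its $n$-th iterate sends $B(e,1/M)$ into $B(0,M)$. Cauchy's estimate gives $\|\beta^nJ^n\|\le M^2$. Hence $\sum_{n\ge0}\|J^n\|\le M^2(2M^2+1)\le3M^4$. Holomorphy follows from the implicit function theorem and uniqueness of the fixed point.
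\end{proof}

It follows that Newton's method with a single frozen Jacobian works for all $|z|\le\sigma$.

\begin{lem}
\label{lem-newton}
Suppose $|\hat e-e(0)|\le\sigma$. Let $\hat J$ be the forward difference approximation to $(\partial_xF)(0,\hat e)$ with step $\sigma$, formed from $d+1$ evaluations with errors at most $\sigma^2$. Let $|z|\le\sigma$ and $n\ge12$. Starting at $\hat e$, apply the update
\begin{align}
\label{eq-newton}
x\leftarrow x-(I-\hat J)^{-1}(x-F(z,x))
\end{align}
$n$ times, with an error of at most $M^{-n}/2$ each time. Then the iterates stay in $\Omega$, and the last is within $M^{-n}$ of $e(z)$.
\end{lem}

\begin{proof}
Let $J=(\partial_xF)(0,e(0))$. On $\Disc\times B(e(0),1/(2M))$, Cauchy's estimate gives $\|\partial_xF\|\le2M^2$. The Schwarz lemma then gives
\begin{align}
\|(\partial_xF)(z,x)-J\|\le4M^2\max\{|z|,\,2M|x-e(0)|\},\qquad|e(z)-e(0)|\le2M|z|.
\end{align}
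So on the region $|z|\le\sigma$, $|x-e(0)|\le5M\sigma$, we have $\|\partial_xF-J\|\le40M^4\sigma\le M^{-7}$. Each column of $\hat J-J$ therefore has norm at most $2M^{-7}$. As $d\le M$, it follows that $\|\partial_xF-\hat J\|\le M^{-6}$ on the region, and Lemma \ref{lem-cond} yields $\|(I-\hat J)^{-1}\|\le4M^4$.

The update \eqref{eq-newton} fixes $e(z)$. Its derivative $(I-\hat J)^{-1}(\partial_xF-\hat J)$ has norm at most $1/(2M)$ on the region. The closed ball of radius $3M\sigma$ about $e(z)$ lies in the region and contains $\hat e$. By induction, the error after $l$ updates is at most $\max(3M^{1-l}\sigma,M^{-n})$.
\end{proof}

\subsection{Extrapolation}
\label{sec-extrap}

\begin{lem}
\label{lem-extrap}
Let $2\le\kappa\le M$, $K=\lceil30\kappa\log M\rceil$, and $\zeta_l=l\sigma/K$ for $1\le l\le K$. Let $P$ be a $\C^d$-valued polynomial of degree less than $K$ with $|P(\zeta_l)-e(\zeta_l)|\le M^{-16K}$ for all $l$. Then $|P(\zeta)-e(\zeta)|\le\sigma/2$ whenever $|\zeta|\le1-1/\kappa$.
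\end{lem}

\begin{proof}
Let $P_0$ be the polynomial of degree less than $K$ that interpolates $e$ exactly. Hermite's formula reads
\begin{align}
e(\zeta)-P_0(\zeta)=\frac1{2\pi i}\oint\frac{e(\xi)}{\xi-\zeta}\prod_{l=1}^K\frac{\zeta-\zeta_l}{\xi-\zeta_l}\,d\xi.
\end{align}
Letting the contour tend to the unit circle and using $|e|\le M$, we obtain
\begin{align}
|e(\zeta)-P_0(\zeta)|\le M\kappa\left(\frac{1-1/\kappa+\sigma}{1-\sigma}\right)^K\le M^2\exp\left(-\frac K{2\kappa}\right)\le M^{-13}.
\end{align}
Each Lagrange basis polynomial is at most $(2K/\sigma)^{K-1}$ in modulus on $\Disc$, and $2K\le M^3$. Hence $|P(\zeta)-P_0(\zeta)|\le M^{15K}M^{-16K}\le M^{-13}$.
\end{proof}

\subsection{Rational approximation of the sign function}

To recover $T(E)$ from few values of $s$, we use the following instance of sinc quadrature \cite{stenger}.

\begin{lem}
\label{lem-sign}
Let $n=\lceil\log(10/\ep)\rceil$, $y_j=\exp(j/n)$, and
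\begin{align}
S(u)=\frac2{\pi n}\sum_{|j|\le2n^2}\frac{uy_j}{u^2+y_j^2}.
\end{align}
Then $|S(u)|\le1+\ep$ for all real $u$, and $|S(u)-\operatorname{sign}u|\le\ep$ when $\ep\le|u|\le1/\ep$.
\end{lem}

\begin{proof}
We may take $u>0$, so that all terms are positive. The sum over all $j\in\Z$ is $\frac1{\pi n}\sum_j\operatorname{sech}(j/n-\log u)$. The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\xi/2)$. By Poisson summation, the full sum differs from $1$ by at most $2\sum_{l\ge1}\operatorname{sech}(\pi^2nl)\le\ep/2$. For $\ep\le u\le1/\ep$, the omitted terms total at most $\frac4{\pi\ep}\exp(-2n)\le\ep/2$.
\end{proof}

\subsection{The mass of $\mu$ near a point of its support}

To locate an edge from $T$, we must know that $\mu$ has no very thin tails.

\begin{prop}
\label{prop-mass}
If $\nu_1,\dots,\nu_m$ are $\alpha$-thick, then $\mu([E-u,E+u])\ge(u/(DR))^{C\alpha}$ for all $E\in\supp\mu$ and $0<u\le1$.
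\end{prop}

We first record a form of Haagerup's inequality \cite{haagerup}. It follows from the work of Ricard and Xu \cite{rx}, whose argument we reproduce. Inequalities of this kind are used for a related purpose in \cite{bcsv}.

\begin{lem}
\label{lem-haagerup}
Suppose the $\nu_j$ are discrete, with all weights at least $w$. If $y$ is an $r$-by-$r$ matrix of polynomials of degree at most $n$ in $x_1,\dots,x_m$, then $\|y\|^2\le r(2n+1)^3w^{-1}(\tr\otimes\varphi)(y^*y)$.
\end{lem}

\begin{proof}
As $\|y\|^2$ is at most the sum of the squared norms of its entries, we may assume $r=1$. Choose a real orthonormal basis of the mean-zero functions of $x_j$, and call its elements letters of type $j$. The words in which adjacent letters have different types form an orthonormal basis of the $L^2$ space of the algebra generated by the $x_j$.

Let $P_j$ be the projection onto words beginning with type $j$. A letter $v$ of type $j$ acts by left multiplication as $\ell(v)+P_jvP_j+\ell(v)^*$, where $\ell(v)=P_jv(1-P_j)$ prepends $v$. Expand a word of length $k$ accordingly. Since $P_jP_{j'}=0$ for $j\ne j'$, only $2k+1$ patterns survive: some factors $\ell(v)$, then at most one factor $P_jvP_j$, then factors $\ell(v)^*$.

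Suppose $y$ is a combination of words of length $k$. Each pattern contributes an operator $\sum_{\mathsf a,\mathsf b}\ell(\mathsf a)Z_{\mathsf{ab}}\ell(\mathsf b)^*$, where $\mathsf a$ and $\mathsf b$ range over words of fixed lengths and $\ell(\mathsf a)$ prepends $\mathsf a$. The $\ell(\mathsf a)$ are partial isometries with orthogonal ranges, so this operator has norm at most $(\sum\|Z_{\mathsf{ab}}\|^2)^{1/2}$. Either $Z_{\mathsf{ab}}$ is a coefficient of $y$, or it is $\sum_jP_jv_jP_j$, where $v_j$ is the combination of letters of type $j$ that occupies the middle position. Since $\|v_j\|\le w^{-1/2}\|v_j\|_2$, each pattern contributes at most $w^{-1/2}\|y\|_2$. Now sum over patterns, and over $0\le k\le n$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-mass}]
We first approximate $h$ by a polynomial in discrete variables. Round $x_j$ to the nearest point of a maximal $\delta$-separated subset of $\supp\nu_j$. The rounded variables are free, and their weights are at least $w=(\delta/(3R))^\alpha$. The rounded pencil $H'$ satisfies $\|H'-H\|\le R\delta$. If $\delta\le1/(2R^2)$, then $A=H'_{22}$ has $\|A^{-1}\|\le2R$, and the Schur complement changes by $O(R^5\delta)$. Next, truncate the series
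\begin{align}
A^{-1}=R^{-2}A\sum_{l\ge0}(1-R^{-2}A^2)^l,\qquad\|1-R^{-2}A^2\|\le1-\frac1{4R^4}.
\end{align}
Taking $\delta=(u/R)^C$, we obtain a self-adjoint matrix $h'$ of polynomials in the rounded variables, of degree at most $n_0=\lceil(R/u)^C\rceil$, with $\|h'-h\|\le u/3$.

Let $\mu'$ be the law of $h'$. Choose $E'\in\supp\mu'$ with $|E'-E|\le u/3$, and put $I=[E'-u/3,E'+u/3]$. The element $y=(1-(h'-E')^2/(4R)^2)^n$ has norm $1$, so Lemma \ref{lem-haagerup} gives
\begin{align}
1\le D(5nn_0)^3w^{-1}\left(\mu'(I)+\exp\left(-\frac{nu^2}{72R^2}\right)\right).
\end{align}
For $n=\lceil(DR/u)^{C\alpha}\rceil$, the exponential term contributes at most $1/2$. Hence $\mu'(I)\ge(u/(DR))^{C\alpha}$, with a larger $C$.

Finally, let $P$ be the spectral projection of $h'$ on $I$, and $P'$ that of $h$ on $\{|t-E|>u\}$. A unit vector $\xi$ satisfies $\|(h-E)\xi\|\le u$ if it is in the range of $P$, and $\|(h-E)\xi\|>u$ if it is in the range of $P'$. Thus $P\wedge P'=0$, so the traces of $P$ and $P'$ sum to at most $1$. This says that $\mu([E-u,E+u])\ge\mu'(I)$.
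\end{proof}

\section{Algorithms}
\label{sec-algorithms}

\subsection{Computation of a fixed point}

Algorithm \ref{alg-fixed} treats the case $\|f\|\le1-\ep$. It follows the fixed point of $x\mapsto zf(x)/z_*$ from $z=0$ to $z=z_*$. Before each step, it recenters the disc at the current value of $z$. We may assume that $\ep$ is a power of two.

\begin{algorithm}[ht]
\caption{Evaluation of the fixed point of $f$, when $\|f\|\le1-\ep$.}
\label{alg-fixed}
\begin{algorithmic}[1]
\State \textbf{Input:} $d$, $R_0$, $\ep$; an integer $\kappa$ with $2\le\kappa\le d+1$
\State \textbf{Initialize:} $M=$ least power of two above $256dR_0/\ep$; $z_*=1-\ep/2$; $z=0$; $\hat e=0$
\While{$z<z_*$}
\State \textbf{Recenter:} $\phi(\zeta)=(z+\zeta)/(1+z\zeta)$; $F(\zeta,x)=\phi(\zeta)f(x)/z_*$
\State \textbf{Jacobian:} Form $\hat J$ as in Lemma \ref{lem-newton}
\State \textbf{Newton:} At each node $\zeta_l$ of Lemma \ref{lem-extrap}, apply \eqref{eq-newton} $16K$ times, starting from $\hat e$
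\State \textbf{Interpolate:} Let $P$ be the polynomial of degree less than $K$ through the results
\State \textbf{Advance:} $z\leftarrow\min\{1-(1-z)/\kappa,\,z_*\}$; $\hat e\leftarrow P(\phi^{-1}(z))$, rounded to within $\sigma/2$
\EndWhile
\State \textbf{Output:} $\hat e$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Suppose first that $\|f\|\le1-\ep$. Each map $F$ in the algorithm satisfies $\|F\|\le1-\ep/2$, so it is $M$-strict on $\Disc\times\Ball$. We claim that $\hat e$ is always within $\sigma$ of the fixed point of $zf/z_*$. This holds at $z=0$. If a step moves $z$ to $z'$, then $\phi^{-1}(z')>0$ and
\begin{align}
1-\phi^{-1}(z')=\frac{(1-z')(1+z)}{1-zz'}\ge\frac{1-z'}{1-z}\ge\frac1\kappa.
\end{align}
So Lemmas \ref{lem-newton} and \ref{lem-extrap} propagate the claim. At $z=z_*$, the output is within $R_0\sigma\le\ep$ of the fixed point of $f$ in the norm $\|\cdot\|$.

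There are $\lceil\log(2/\ep)/\log\kappa\rceil$ steps, each using $d+1+16K^2=O(d+\kappa^2L^2)$ evaluations. If $L\le d^{1/3}$, take $\kappa=\lceil d^{1/6}\rceil+1$, for a total of $O(dL/\log(2d))$. Otherwise take $\kappa=2$, for a total of $O(L^4)$. The entries of $\hat e$ and $\hat J$ need $O(L)$ bits, and the Newton iterates and their evaluations need $O(KL)$ bits. The matrix inversion and the interpolation can be done in exact rational arithmetic in polynomial time.

For general $f$, apply this procedure to $(1-\ep/2)f$ with accuracy $\ep^2/10$. The fixed point $x_*$ of that map satisfies $\|x_*\|\le1-\ep/2$ and $\|f(x_*)-x_*\|\le\ep/2$. For the output $x$, the Schwarz lemma gives $\|f(x)-f(x_*)\|\le4\|x-x_*\|/\ep\le2\ep/5$. Hence $\|f(x)-x\|\le\ep$.
\end{proof}

\subsection{Solution of master equations}

Let $\mathcal E$ be a product of matrix algebras, of total dimension $d$, normed by the largest operator norm of the components. Inequalities in $\mathcal E$ are understood componentwise.

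\begin{cor}
\label{cor-master}
Let $0<\eta\le1\le V$. Let $\Phi$ be a holomorphic $\mathcal E$-valued map on $\{\omega\in\mathcal E:\Im\omega\succ\eta\}$, with $\Im\Phi\succeq2\eta$ and $\|\Phi\|\le V$. Then $\omega=\Phi(\omega)$ has a unique solution. With $L=\log(dV/(\eta\ep))$, it can be computed to within $\ep$ in time polynomial in $d$ and $L$, using the number of evaluations in \eqref{eq-count}.
\end{cor}

\begin{proof}
The Cayley transform $\Gamma(x)=2i(1-x)^{-1}-i$ maps the unit ball of $\mathcal E$ biholomorphically onto $\{\Im v\succ0\}$. Its inverse is $\Gamma^{-1}(v)=1-2i(v+i)^{-1}$, which is $2$-Lipschitz there. Put $v(x)=\Phi(i\eta+\Gamma(x))-i\eta$ and $f(x)=\Gamma^{-1}(v(x))$. Then
\begin{align}
1-f^*f=4\,(v^*-i)^{-1}(\Im v)(v+i)^{-1}\succeq\frac{4\eta}{(V+2)^2},
\end{align}
so $\|f\|\le1-\delta$ with $\delta=2\eta/(V+2)^2$. Solutions correspond to fixed points of $f$ through $\omega=i\eta+\Gamma(x)$. Within distance $\delta/2$ of the fixed point, $\Gamma$ is $8\delta^{-2}$-Lipschitz. Now apply Theorem \ref{thm-upper} with $R_0=d$ and accuracy $\ep\delta^2/8$.
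\end{proof}

\begin{rmk}
Corollary \ref{cor-master} is not limited to the models \eqref{eq-model}. Variance profiles and correlated Gaussian noise, for example, lead to $\Phi(\omega)=b-\mathcal S(\omega^{-1})$ with $\mathcal S$ a positive linear map.
\end{rmk}

\subsection{Evaluation of $s(\lambda)$, $s'(\lambda)$ and $T(E)$}

We first reduce the matrix integrals $G_j$ to the scalar Stieltjes transforms $s_{\nu_j}$.

\begin{lem}
\label{lem-scalar}
Let $\omega$ have entries in $\Q[i]$, with $\Im\omega\succeq\eta$. Then $G_j(\omega)$ can be computed to $n$ digits from $D$ evaluations of $s_{\nu_j}$ at non-real points, in time polynomial in $n$, $\log(1/\eta)$, and the lengths of $\omega$ and $a_j$.
\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_D$ be the eigenvalues of $X=\omega^{-1}a_j$. Then
\begin{align}
(\omega-ta_j)^{-1}=\frac{\operatorname{adj}(1-tX)\,\omega^{-1}}{\prod_l(1-t\xi_l)}.
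\end{align}
For real $t$ we have $\|(1-tX)^{-1}\|\le\|\omega\|/\eta$, so $|1-t\xi_l|\ge\eta/\|\omega\|$. Roots of polynomials can be approximated in polynomial time \cite{pan}. In the denominator, replace the $\xi_l$ by distinct non-real numbers $\xi_l'\in\Q[i]$ within $\delta\eta/(D\|\omega\|)$ of them. On $[-1,1]$ this multiplies the integrand by $1+O(\delta)$, so it changes the integral by $O(\delta/\eta)$. The numerator has degree less than $D$. Exact partial fractions therefore write the new integrand as $\sum_lZ_l/(1-t\xi_l')$, with matrices $Z_l$ of polynomial length. Finally, $\int(1-t\xi)^{-1}d\nu_j(t)=-\xi^{-1}s_{\nu_j}(\xi^{-1})$.
\end{proof}

\begin{algorithm}[ht]
\caption{Evaluation of $s(\lambda)$.}
\label{alg-stieltjes}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ep$; a point $\lambda$ with $\Im\lambda\ge0$, at distance at least $\ep$ from $\supp\mu$
\State \textbf{Initialize:} $W=2R^4/\ep$; $\eta=\ep/(8W^2)$; $\Lambda=\operatorname{diag}(\lambda I_r,0)$; $b=\Lambda-a_0+2i\eta$
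\State \textbf{Solve:} Compute the $\omega_j$ of \eqref{eq-master} to within $\ep\eta^2/4$, by Corollary \ref{cor-master}
\State \textbf{Output:} $-\frac1r\sum_{l=1}^rG_1(\omega_1)_{ll}$, evaluated to within $\ep/4$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-spectral}(a), (b)]
By conjugation we may assume $\Im\lambda\ge0$, and we use Algorithm \ref{alg-stieltjes}. By \eqref{eq-sigma}, the map $\Phi(\omega)_j=b+\sum_{l\ne j}\Sigma_l(\omega_l)$ satisfies the hypotheses of Corollary \ref{cor-master}, with $d=mD^2$ and $V=\|b\|+m(R+R^2/\eta)$. Its unique fixed point is the tuple of Theorem \ref{thm-master}. Lemma \ref{lem-scalar} evaluates $\Phi$ in polynomial time. The inversion of $G_l$ loses only polynomially many digits, because $\|G_l(\omega_l)^{-1}\|\le\|\omega_l\|+V$.

Block inversion gives
\begin{align}
(\Lambda-H)^{-1}=\begin{pmatrix}1\\-H_{22}^{-1}H_{21}\end{pmatrix}(\lambda-h)^{-1}\begin{pmatrix}1&-H_{12}H_{22}^{-1}\end{pmatrix}-\begin{pmatrix}0&0\\0&H_{22}^{-1}\end{pmatrix}.
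\end{align}
This operator has norm at most $W$, and its upper left block has normalized trace $-s(\lambda)$. Adding $2i\eta$ to $\Lambda$ changes it by at most $4\eta W^2=\ep/2$. Applying $\mathrm{id}\otimes\varphi$ to the perturbed operator gives $G(b)=G_1(\omega_1)$. Since $G_1$ is $\eta^{-2}$-Lipschitz on $\{\Im\omega\succeq\eta\}$, the output is within $\ep$ of $s(\lambda)$.

Within distance $\ep/2$ of $\lambda$ we have $|s''|\le16\ep^{-3}$. So $s'(\lambda)$ is obtained from a difference quotient with step $\ep^4/16$, using values of $s$ accurate to $\ep^5/64$. This proves (a).

For (b), we may assume $|E|\le R+1$ and $\ep\le1/(3R)$. By Lemma \ref{lem-sign}, the number
\begin{align}
\int\frac{1+S(t-E)}2\,d\mu(t)=\frac12+\frac1{\pi n}\sum_{|j|\le2n^2}y_j\Re s(E+iy_j)
\end{align}
lies between $T(E+\ep)-\ep/2$ and $T(E-\ep)+\ep/2$. There are $O(\log^2(1/\ep))$ terms, and $\ep^C\le y_j\le\ep^{-C}$. After rounding the $y_j$, part (a) computes the sum to within $\ep/2$.
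\end{proof}

\subsection{Computation of $\lambda^*$ and of the gaps}

By Proposition \ref{prop-mass}, we can fix $\delta<\ep$, with $\log(1/\delta)=O(\alpha\log(DR/\ep))$, such that
\begin{align}
\label{eq-mass}
\mu([E-\ep,E+\ep])\ge10\delta\qquad\text{for all }E\in\supp\mu.
\end{align}

\begin{algorithm}[ht]
\caption{Evaluation of an approximate quantile $E(v)$.}
\label{alg-quantile}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ep$; a level $v\in[3\delta,1-3\delta]$
\State \textbf{Initialize:} $E'=-R-1$; $E''=R+1$
\State \textbf{Bisection:} Halve $[E',E'']$, keeping $Q_\delta(E')\ge v>Q_\delta(E'')$, until $E''-E'\le\ep$
\State \textbf{Output:} $E(v)=E'$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-spectral}(c), (d)]
We obtain errors of at most $6\ep$, treating gaps wider than $10\ep$. Running the procedure with $\ep/10$ in place of $\ep$ then gives the theorem. By (b), the output of Algorithm \ref{alg-quantile} satisfies
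\begin{align}
\label{eq-quantile}
T(E(v)-2\ep)\ge v-\delta,\qquad T(E(v)+2\ep)\le v+\delta.
\end{align}
Take $v=3\delta$. The first inequality gives $\lambda^*>E(v)-2\ep$. The second, with \eqref{eq-mass}, gives $\lambda^*\le E(v)+3\ep$. Replacing $h$ by $-h$ gives the left endpoint of the support.

For $y\in[9\delta,1-9\delta]$, let $I_y=(E(y+3\delta)+3\ep,\;E(y-3\delta)-3\ep)$. By \eqref{eq-quantile}, the $\ep$-neighborhood of $I_y$ has mass at most $8\delta$. So $I_y$ misses $\supp\mu$, by \eqref{eq-mass}. Conversely, let $(g_-,g_+)$ be a bounded gap wider than $10\ep$, and let $y_0$ be the value of $T$ on it. Then $y_0\in[10\delta,1-10\delta]$ by \eqref{eq-mass}. If $|y-y_0|\le\delta$, then \eqref{eq-quantile} gives
\begin{align}
T(E(y+3\delta)-2\ep)>y_0>T(E(y-3\delta)+2\ep),
\end{align}
and so $I_y\supset(g_-+5\ep,\,g_+-5\ep)$. A given point $E_0$ of the gap, at distance at least $\ep$ from the support, supplies such a level, namely $y=Q_\delta(E_0)$. This proves (c).

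For (d), take $R\ge k$ and $\alpha=1$. The $x_j$ can be realized in the reduced $C^*$-algebra of the free product of $m$ copies of $\Z/k$. By Cuntz's theorems \cite{cuntz1,cuntz2}, the $K_0$ group of this algebra is generated by those of the factors, so the trace takes values in $k^{-1}\Z$ on it. The spectral projection of $h$ above a gap is an $r$-by-$r$ matrix over this algebra. Hence every $y_0$ is a multiple of $1/(rk)$. We compute $I_y$ for all such multiples in $[9\delta,1-9\delta]$. We then delete these sets from the interval between the computed outer edges, enlarged by $3\ep$ on each side. What remains contains $\supp\mu$ and lies within $6\ep$ of it.
\end{proof}

\section{Optimality}
\label{sec-lower}

In this section we prove Theorem \ref{thm-lower}. An adversary plays $n$ rounds. In each, it hides a boundary point $\tau_j$, close to the previous one, behind an ill-conditioned linear system. Blaschke products join the rounds into one holomorphic map without altering any earlier answer.

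Here $\Ball$ is the Euclidean ball. Put
\begin{align}
N=d-1,\qquad q=\lfloor N/4\rfloor,\qquad\theta=d^{-2},\qquad\rho=d^{-C_0},\qquad\rho_j=\rho^j.
\end{align}
We write $X\lesssim Y$ if $X\le d^CY$, with $C$ an absolute constant independent of $C_0$ and $n$. The absolute constant $C_0$ is taken large enough for the finitely many comparisons below.

\subsection{The adversary}

Fix a unit vector $\tau_0$. Round $j$, for $1\le j\le n$, consists of $q$ queries. During it the adversary builds an orthonormal basis $u_0,\dots,u_N$ with $u_0=\tau_{j-1}$. On receiving the $l$-th query of the round, it chooses $u_{2l-1}$ so that the query lies in the span of $u_0,\dots,u_{2l-1}$, and then chooses $u_{2l}$ arbitrarily. At the end of the round it completes the basis. Define
\begin{align}
\tau_j=\sqrt{1-\rho_j}\,u_0+\sqrt{\rho_j/N}\,(u_1+\dots+u_N),\qquad w_j(x)=1-\la x,\tau_j\ra.
\end{align}
On the closed ball, $|w_j|\le2$ and $|x-\tau_j|^2\le2\Re w_j$, with equality in the latter on the sphere. The function $|1-\la x,y\ra|^{1/2}$ satisfies the triangle inequality on the closed ball \cite[Proposition 5.1.2]{rudin}, so
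\begin{align}
\label{eq-triangle}
\big||w_l|^{1/2}-|w_j|^{1/2}\big|\le2\rho_{j+1}^{1/2}\qquad\text{for }l>j.
\end{align}
A query $x$ of round $j$ is orthogonal to at least half of $u_1,\dots,u_N$. Hence $|w_j(x)|\ge1-\sqrt{1-\rho_j/2}\ge\rho_j/4$, and by \eqref{eq-triangle},
\begin{align}
\label{eq-far}
|w_l(x)|\ge\rho_j/9\qquad\text{for all }l\ge j.
\end{align}

Let $A_j$ be the Hermitian operator whose quadratic form, in the basis of round $j$, is
\begin{align}
\theta|y_0|^2+|y_1|^2+\sum_{l=1}^{N-1}|y_{l+1}-y_l|^2.
\end{align}
It is tridiagonal, and $A_j\tau_j$ lies in the span of $u_0$ and $u_1$. By the Cauchy--Schwarz inequality, $S_j=A_j-\theta I$ satisfies $0\preceq S_j\preceq4$. Also $S_ju_0=0$. Using principal branches, define
\begin{align}
X_j(x)=A_j(\tau_j-x)-\frac{\la S_j(\tau_j-x),\tau_j\ra}{\sqrt{1-\rho_j}}\,u_0,
\qquad
g_j=\frac{\rho_j^{1/4}w_j^{3/4}}{(w_j+\rho_j)^{1/2}}.
\end{align}
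If $x$ is the $l$-th query of round $j$, all its coordinates in the eventual basis are known when it is received, and $X_j(x)$ lies in the span of $u_0,\dots,u_{2l}$. So $g_j(x)X_j(x)$ does not depend on the adversary's later choices.

Next, set $B_0=1$ and
\begin{align}
B_j=\frac{\rho_j}{w_j+\rho_j}\prod_{x'}\frac{1-w_j/w_j(x')}{1+w_j/\overline{w_j(x')}},
\end{align}
where $x'$ ranges over the queries of rounds $1,\dots,j$. Thus $B_j$ vanishes at these queries. On the closed ball, each factor of the product has modulus at most $1$ and differs from $1$ by at most $4|w_j|/|w_j(x')|$. By \eqref{eq-far}, $\sum_{x'}1/|w_j(x')|\le18q/\rho_j$. Therefore
\begin{align}
\label{eq-blaschke}
|B_j|\le\min\{1,\rho_j/|w_j|\},\qquad|1-B_j|\lesssim|w_j|/\rho_j.
\end{align}
The adversary's map is
\begin{align}
\label{eq-hard}
f(x)=x+\rho_n^2\,Y(x),\qquad
Y=\sum_{j=1}^n\chi_jg_jX_j,\qquad
\chi_j=B_{j-1}\prod_{l=j+1}^n(1-B_l)^2.
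\end{align}
It is holomorphic on $\Ball$ and continuous on the closure.

At a query $x$ of round $k$, we have $B_l(x)=0$ for all $l\ge k$. So $\chi_j(x)=0$ for $j>k$, while $\chi_j(x)$ for $j\le k$ depends only on completed rounds. The adversary can therefore return the exact value $f(x)$ as soon as $x$ is queried.

\subsection{The field $Y$ points inward}

\begin{lem}
\label{lem-term}
On the unit sphere, $|\la g_jX_j,x\ra|\le10|g_jw_j|$ and $-\Re\la g_jX_j,x\ra\ge\frac\theta4|g_jw_j|$.
\end{lem}

\begin{proof}
Put $y=\tau_j-x$. We have $\la X_j,\tau_j\ra=\theta w_j$ and $|y|^2=w_j+\overline{w_j}$. Consequently,
\begin{align}
-\la X_j,x\ra=\la X_j,y\ra-\theta w_j
=\theta\overline{w_j}+\la S_jy,y\ra-\frac{\la S_jy,\tau_j\ra\la u_0,y\ra}{\sqrt{1-\rho_j}}.
\end{align}
The middle term lies in $[0,8|w_j|]$. The last is at most $16\sqrt\rho\,|w_j|$ in modulus, because $|S_j\tau_j|\le4\sqrt{\rho_j}$. The argument of $g_j$ lies between $\frac14\arg w_j$ and $\frac34\arg w_j$. So both $g_j$ and $g_j\overline{w_j}$ have argument in $[-3\pi/8,3\pi/8]$. The claims follow from $\cos(3\pi/8)>1/3$ and $16\sqrt\rho\le\theta/12$.
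\end{proof}

\begin{prop}
\label{prop-inward}
We have $|Y|\le\rho_n^{-1/2}|w_n|^{5/4}$ on the closed ball, and $-\Re\la Y,x\ra\ge\rho_n|w_n|^2$ on the sphere.
\end{prop}

\begin{proof}
By continuity we may assume $t=|w_n(x)|>0$. Put $\beta_j=\min(t/\rho_j,\rho_j/t)^{1/4}$. Let $j_0$ be the least $j\ge1$ such that $j=n$ or $t\ge16\rho_{j+1}$. We first bound each term of $Y$.

If $j\ge j_0$, then \eqref{eq-triangle} gives $t/4\le|w_j|\le4t$. So $|g_jw_j|$ is within an absolute constant factor of $t^{3/2}\beta_j$. For $j_0\le j<n$, \eqref{eq-blaschke} gives
\begin{align}
\label{eq-tail}
\sum_{l>j}|B_l|\le8\rho_{j+1}/t\le1/2.
\end{align}
In particular, $|\chi_j|\le3$ for $j\ge j_0$.

If $j<j_0$, then $t<16\rho_{j+1}$ and $|w_j|\le36\rho_{j+1}$. For $j<l<j_0$, \eqref{eq-blaschke} gives $|1-B_l|^2\lesssim\rho^2$, and so $|1-B_l|^2\le\rho^{7/4}$. Since $t<16\rho_{j_0}$, we also have $|1-B_{j_0}|^2\lesssim(t/\rho_{j_0})^{7/4}$. The factors with $l>j_0$ have product at most $3$, by \eqref{eq-tail}. Thus $|\chi_j|\lesssim(t/\rho_{j+1})^{7/4}$.

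Now $|g_j|\le\rho_j^{-1/4}|w_j|^{3/4}$ and $|X_j|\le C|w_j|^{1/2}$. In both cases we conclude that
\begin{align}
\label{eq-each}
|\chi_jg_jw_j|\lesssim t^{3/2}\beta_j,\qquad|\chi_jg_jX_j|\lesssim\rho_j^{-1/4}t^{5/4}.
\end{align}
Summing the second bound gives $|Y|\lesssim\rho_n^{-1/4}t^{5/4}$. This implies the first assertion, as $\rho_n\le\rho$.

Now let $x$ lie on the sphere. Call $j$ \emph{active} if
\begin{align}
\big(j=1\ \text{ or }\ t\le\rho^{-3/4}\rho_j\big)\qquad\text{and}\qquad\big(j=n\ \text{ or }\ t\ge\rho^{3/4}\rho_j\big).
\end{align}
An active $j$ satisfies $j\ge j_0$, and \eqref{eq-tail} gives $\sum_{l>j}|B_l|\le8\rho^{1/4}$. If also $j>1$, then \eqref{eq-triangle} gives $|w_{j-1}|\le9\rho^{1/4}\rho_{j-1}$, so $|1-B_{j-1}|\lesssim\rho^{1/4}$. Thus $|\chi_j-1|\lesssim\rho^{1/4}$, and Lemma \ref{lem-term} yields
\begin{align}
\label{eq-active}
-\Re\la\chi_jg_jX_j,x\ra\ge\frac\theta8|g_jw_j|\gtrsim t^{3/2}\beta_j\qquad\text{for active }j.
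\end{align}

Let $k$ maximize $\beta_k$. Comparing it with its neighbors shows that $k$ is active. We claim that $\beta_j\le\rho^{1/16}\beta_k$ for every inactive $j$. If $\rho_n\le t\le\rho_1$, this holds because $\beta_k\ge\rho^{1/8}$ and $\beta_j<\rho^{3/16}$. Otherwise it holds because $\beta_j=\rho^{|j-k|/4}\beta_k$. The $\beta_j$ form at most two geometric progressions of ratio $\rho^{1/4}$, so the inactive ones sum to at most $4\rho^{1/16}\beta_k$.

By \eqref{eq-each} and Lemma \ref{lem-term}, the inactive terms together cancel at most half of the term $j=k$ in \eqref{eq-active}. Since $\beta_k\ge\beta_n\ge(t\rho_n/4)^{1/4}$, we obtain $-\Re\la Y,x\ra\gtrsim\rho_n^{1/4}t^{7/4}$. This implies the second assertion, as $t\le2$ and $\rho_n\le\rho$.
\end{proof}

\subsection{No query is an approximate fixed point}

The next lemma is a quantitative form of the Berkson--Porta representation \cite{bp}, applied on complex lines through $\tau_n$.

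\begin{lem}
\label{lem-interior}
$|Y(x)|\ge\rho_n|w_n(x)|^2$ for all $x\in\Ball$.
\end{lem}

\begin{proof}
Write the complex line through $x$ and $\tau_n$ as $x_0+\zeta v$, with $x_0\perp v$ and $x_0+v=\tau_n$. It meets $\Ball$ where $|\zeta|<1$, and on it $w_n=|v|^2(1-\zeta)$. The function
\begin{align}
p(\zeta)=\frac{\la Y(x_0+\zeta v),\ \overline\zeta x_0+v\ra}{(1-\zeta)^2}
\end{align}
is holomorphic on $\Disc$. By Proposition \ref{prop-inward} it is $O(|1-\zeta|^{-3/4})$. So it lies in the Hardy space $H^1$ and is the Poisson integral of its boundary values. For $|\zeta|=1$ and $\zeta\ne1$,
\begin{align}
\Re p(\zeta)=\frac{-\Re\la Y,x_0+\zeta v\ra}{|1-\zeta|^2}\ge\rho_n|v|^4.
\end{align}
The same bound therefore holds on $\Disc$. Since $|\overline\zeta x_0+v|\le1$, we get $|Y|\ge\rho_n|v|^4|1-\zeta|^2=\rho_n|w_n|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Suppose $\ep\le\rho^6$, and let $n\ge1$ be the largest integer with $\ep\le\rho^{6n}$. On the sphere, Proposition \ref{prop-inward} gives
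\begin{align}
|f|^2\le1-2\rho_n^3|w_n|^2+\rho_n^3|w_n|^{5/2}\le1,
\end{align}
with strict inequality except at $\tau_n$. By the maximum principle, the map \eqref{eq-hard} sends $\Ball$ into $\Ball$.

Suppose an algorithm stops after fewer than $qn$ evaluations. Count its output $x$ as one more query, and fill the remaining rounds with arbitrary queries. Every answer agrees with the final map $f$. By \eqref{eq-far} and Lemma \ref{lem-interior},
\begin{align}
|f(x)-x|\ge\rho_n^3(\rho_n/9)^2>\rho_n^6\ge\ep,
\end{align}
so the algorithm fails on $f$. Finally, $q\ge d/8$ and $n\ge\log(1/\ep)/(12C_0\log d)$.
\end{proof}

\section{Conclusion}

Holomorphy, the property that makes master equations uniquely solvable, also makes them solvable in polynomial time. We have determined the number of evaluations this requires over a wide range of accuracies. We have also deduced polynomial-time algorithms for the Stieltjes transform, the distribution function, the SSDT and the spectral gaps of general free noise models.

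These are complexity results, and we have not implemented the algorithms. They use extended precision and unoptimized constants, so we expect the method of \cite{leeb} to remain faster in the setting it covers. The lower bound concerns deterministic algorithms and arbitrary holomorphic maps; we do not know whether randomization helps.

\end{document}
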